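\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem{lemma}{\textsc{Lemma}}
\theoremstyle{definition}
\newtheorem{definition}{\textsc{Definition}}
\newtheorem{example}{\textsc{Example}}
\newtheorem{remark}{\textsc{Remark}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\one}{\mathbf{1}}

\title{\bf\Large Restoring Stability in Many-to-One Matching with Couples by Re-Ranking Few Doctors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider markets with $n$ hospitals, single doctors and couples. Every doctor is acceptable to every hospital, every single or couple prefers having more members employed, and a hospital judges each partner by his or her own rank. Such a market may have no stable matching, and the known general remedy is to change the capacities. We keep the capacities and change the rankings. When there are \emph{at least as many doctors as seats}, we prove that
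\begin{enumerate}
\item[(i)] for arbitrary rankings and otherwise arbitrary preferences of couples, a stable matching exists after each hospital moves $O(\log^2 n)$ doctors in its ranking, whatever the capacities and the number of couples,
\item[(ii)] $\Omega(\log n)$ moves can be necessary, even when hospitals share a ranking and all couples put proximity first, and
\item[(iii)] $2\rho+2$ moves suffice if couples violate responsiveness only to work in the same region and each region has at most $\rho$ hospitals.
\end{enumerate}
The condition on seats is sharp. With four hospitals and one seat more than there are doctors, the number of moves needed can be linear in the number of doctors.
\end{abstract}

\section{Introduction}

Clearinghouses that place doctors in hospitals have to accommodate couples, who rank pairs of positions and usually want them to be close. Roth~\cite{roth} showed that such a market may have no stable matching. Deciding whether it has one is NP-complete~\cite{ronn}, even if all hospitals use the same ranking~\cite{bis}.

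Existence can be recovered by restricting the market. Klaus and Klijn~\cite{kk} obtained it for responsive couples. Kojima, Pathak and Roth~\cite{kpr} and Ashlagi, Braverman and Hassidim~\cite{abh} obtained it with high probability in large random markets with few couples. For unrestricted markets, Nguyen and Vohra~\cite{nv} proved that a stable matching exists after each capacity is changed by at most two. Wu, Xu and Bir\'o~\cite{wxb} recently reduced two to one. These last results do not apply if no seat may be added and no wanted seat may be closed.

Khare and Roy~\cite{kr} keep the capacities fixed, in a market with complete preference lists and as many seats as doctors. One of their results is that a common ranking guarantees stability for all preferences of couples exactly when it lists partners consecutively, with exceptions near the top and at the bottom. It follows that any such market can be made stable at its true capacities by changing the hospitals' rankings. Reaching their condition may require moving a constant fraction of all doctors in every ranking. A clearinghouse, however, needs stability only at the preferences that were submitted. We ask how many doctors each hospital must move to achieve this.

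Our main result is that, if there are $n$ hospitals, complete lists and at least as many doctors as seats, then $O(\log^2 n)$ moves per hospital suffice. The hospitals' rankings may be unrelated, and every doctor may belong to a couple. The only restriction on a couple is that it prefers having more members employed. The matching fills every seat and exceeds no capacity. As in~\cite{kpr,nv,wxb}, stability means that a hospital judges each partner by his or her own rank. Remark~\ref{rem:notions} compares this with the notion in~\cite{kr}.

In contrast with capacity changes, no constant bound is possible: $\Omega(\log n)$ moves can be needed when hospitals lie in nested regions. We do obtain a constant when couples depart from responsiveness only in order to share a region of bounded size. Khare and Roy proposed regional preferences for further study, and in their own case, where couples wish to share a hospital, four moves suffice. Finally, we show that linearly many moves can be needed as soon as there is one spare seat.

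The main result does not follow directly from the theorems on capacities. One can hold back a few seats at each hospital, apply those theorems, and give the remaining seats to unemployed doctors. But once such a doctor is placed, the partner may wish to move. Preventing this may require demoting the partner almost everywhere, which gives only $O(n)$ moves per hospital. We instead prepare, as part of a fixed-point argument, a network of doctors each of whom can work at either of two hospitals while the partner stays put. We then round so that the error on every set of hospitals can be carried away through this network.

We know of no earlier bound of this kind. Aziz, Cs\'aji, Sun and Yokoo~\cite{acsy} also keep capacities fixed, and they weaken either fairness or non-wastefulness by restricting which objections count. Stability after small changes to preference lists was studied for markets without couples by Chen, Skowron and Sorge~\cite{css}. The plan of rounding a fractional stable outcome is due to Nguyen and Vohra~\cite{nv}. Other borrowed techniques are credited where they are used.

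Section~\ref{sec:model} sets out the model. Section~\ref{sec:general} treats unrestricted couples, and Section~\ref{sec:regional} treats regional preferences. Section~\ref{sec:limits} shows where re-ranking fails. The four theorems are proved in the Appendix.

\section{The framework}\label{sec:model}

There is a set $H$ of $n\ge2$ hospitals and a finite set $D$ of doctors. Hospital $h$ has $\kappa_h\ge1$ seats. The doctors are partitioned into \emph{households}, each of which is a single doctor or a couple $\{f,m\}$. The symbol $\emptyset$ stands for unemployment. For a vector $v$ indexed by hospitals and a set $S$ of hospitals, $v(S)$ is the sum of the coordinates in $S$. Thus $\kappa(H)$ is the total number of seats.

\subsection{Matchings and preferences}

A \emph{matching} $\mu$ gives each doctor $d$ a place $\mu(d)\in H\cup\{\emptyset\}$ so that the set $\mu(h)$ of doctors at $h$ has size at most $\kappa_h$. Each hospital has a strict ranking $P_h$ of all doctors and prefers any doctor to a vacancy.

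An \emph{allocation} $p$ for a household gives each member $d$ a place $p_d\in H\cup\{\emptyset\}$. For a couple we write $p=(p_f,p_m)$. Each household has a strict preference over its allocations. Throughout, we assume that \emph{a household prefers an allocation that employs more of its members}.\footnote{These are the unrestricted preferences of~\cite{kr}, with $(\emptyset,\emptyset)$ placed last. The position of $(\emptyset,\emptyset)$ is immaterial for Theorem~\ref{th:main} when $\kappa(H)=|D|$, since everybody is then employed.}

\subsection{Stability}

Doctor $d$ has a \emph{claim} at $h$ under $\mu$ if $d\in\mu(h)$, or $h$ has a vacancy, or $h$ ranks $d$ above some member of $\mu(h)$.

\begin{definition}
Suppose that a household prefers $p$ to its allocation under $\mu$.
\begin{enumerate}
\item[(i)] $p$ \emph{blocks} $\mu$ if, for each $h\in H$, the members with $p_d=h$ are among the $\kappa_h$ best doctors of $\mu(h)\cup\{d:p_d=h\}$.
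\item[(ii)] $p$ \emph{weakly blocks} $\mu$ if every member with $p_d\in H$ has a claim at $p_d$.
\end{enumerate}
A matching is \emph{stable} if it has no block, and \emph{cutoff stable} if it has no weak block.
\end{definition}

Every block is a weak block, so cutoff stability implies stability. Our existence theorems give the stronger property. Note also that a stable matching never has both a vacancy and an unemployed doctor, since that doctor could take the vacancy while any partner stays in place.

\begin{remark}\label{rem:notions}
The definitions in the literature differ when both partners apply to one hospital. Our stability is that of~\cite{kpr}, and cutoff stability also implies the notions of~\cite{bis,mm}. In~\cite{kr}, blocking depends on how a hospital extends its ranking to sets. Suppose that hospitals prefer larger sets and, between sets of equal size, avoid the worst doctor in which the sets differ. Then a full hospital accepts only newcomers who outrank an incumbent, so cutoff stability implies stability in the sense of~\cite{kr}. Other extensions let a strong partner carry a weak one. Our existence theorems do not cover those, and Example~\ref{ex:carry} shows that they cannot.
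\end{remark}

\subsection{Adjustments}

\begin{definition}
A \emph{$k$-adjustment} of a market replaces each $P_h$ by a ranking $P'_h$ that agrees with $P_h$ on $D\setminus E_h$, for some set $E_h$ of at most $k$ doctors. Capacities and the preferences of households are unchanged.
\end{definition}

Our constructions use two kinds of move. A hospital \emph{promotes} a doctor by moving her to the top of its ranking, and \emph{demotes} her by moving her to the bottom. Our lower bounds allow arbitrary moves.

\begin{example}
In Example~1 of~\cite{kr}, two hospitals with two seats each share the ranking $f,s_1,s_2,m$. The first choices of the couple, of $s_1$ and of $s_2$ are $(h_1,h_1)$, $h_2$ and $h_1$. Place the couple at $h_1$ and the singles at $h_2$. Then $s_2$ blocks with $h_1$. If $h_1$ promotes $m$, the matching becomes cutoff stable.
\end{example}

The following observation is how we verify stability.

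\begin{lemma}\label{lem:cert}
Let $\mu$ fill every seat, and let $B_h\supseteq\mu(h)$ be a set of doctors for each $h$. Suppose that each household receives its best allocation among those $p$ with $d\in B_{p_d}$ for all employed members $d$. Let $I_h$ be any initial segment of $P_h$. Then $\mu$ is cutoff stable after each $h$ promotes $B_h\setminus I_h$ and demotes $I_h\setminus B_h$.
\end{lemma}

\begin{proof}
In the new ranking $B_h$ is an initial segment. Since $h$ is full and $\mu(h)\subseteq B_h$, every doctor with a claim at $h$ belongs to $B_h$.
\end{proof}

\section{Existence after re-ranking when couples are unrestricted}\label{sec:general}

We can now state the main result.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Every market with $\kappa(H)\le|D|$ has a matching that fills all seats and is cutoff stable after each hospital promotes at most $C\log n$ doctors and demotes at most $C\log^2n$ doctors.
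\end{theorem}

The proof is in Appendix~\ref{app:main}. The bound does not depend on the capacities, on the number of doctors, or on how far apart partners are ranked. In the setting of~\cite{kr}, where $\kappa(H)=|D|$, every doctor is employed.

The next theorem shows that the bound must grow with $n$. Hospitals lie in nested regions, each with an odd number of seats. Some couples must therefore be separated at every geographical scale, and each scale costs a constant number of moves per hospital.

\begin{theorem}\label{th:lower}
For every $n=3^t$ with $t\ge1$, there is a market with $\kappa(H)=|D|$ and a common ranking in which no $k$-adjustment with $k<\frac29(t-1)$ has a stable matching.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{Existence after re-ranking when couples are regional}\label{sec:regional}

Let $H$ be partitioned into \emph{regions}. Call an allocation of a couple \emph{local} if both members work in the same region. A preference $P$ of a couple is \emph{responsive} if each member has an order on $H\cup\{\emptyset\}$ such that improving one member's place, with the other's fixed, improves the allocation.

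\begin{definition}
A couple's preference $\succ$ is \emph{regional} if there is a responsive preference $P$ such that $p\,P\,p'$ implies $p\succ p'$ whenever $p'$ is not local.
\end{definition}

Thus only local allocations may rise above their responsive position. When every region is one hospital, this includes the condition that Khare and Roy call responsiveness violated for togetherness (RVT).

\begin{theorem}\label{th:regional}
Suppose that $\kappa(H)\le|D|$, that all couples have regional preferences, and that every region has at most $\rho$ hospitals. Then some matching fills all seats and is cutoff stable after each hospital promotes at most $2$ doctors and demotes at most $2\rho$ doctors. In particular, a $4$-adjustment suffices under RVT.
\end{theorem}

The proof, in Appendix~\ref{app:regional}, is a short deduction from a theorem of~\cite{wxb}. None of our other results uses that theorem.

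\section{Non-existence under small adjustments}\label{sec:limits}

Spare seats help in the large-market results of~\cite{abh}. Here they have the opposite effect, because no change of ranking can stop a doctor from claiming a vacancy. The same example shows that Theorem~\ref{th:main} needs different hospitals to make different moves.

\begin{theorem}\label{th:limits}
Let $q$ be an odd positive integer and let $k<(q-2)/16$. Among markets with four hospitals, $24q$ doctors and a common ranking,
\begin{enumerate}
\item[(i)] there is one with $\kappa(H)=|D|+1$ in which no $k$-adjustment has a stable matching, and
\item[(ii)] there is one with $\kappa(H)=|D|$ in which no $k$-adjustment that leaves the hospitals with a common ranking has a cutoff stable matching.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:limits}. We close this section with the example announced in Remark~\ref{rem:notions}. Given an adjustment, call a household, and each of its members, \emph{untouched} if no member lies in any $E_h$.

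\begin{example}\label{ex:carry}
Hospitals $h$ and $z$ have $q$ and $5q$ seats. There are $2q$ singles, who prefer $h$, and $2q$ couples, whose first two choices are $(h,h)$ and $(z,z)$. Both hospitals rank all the $f$'s first, then the singles, then the $m$'s. As in~\cite{kr}, let a household block if the hospitals concerned prefer the resulting sets of doctors. Suppose that hospitals prefer larger sets, and compare sets of equal size by the \emph{best} doctor in which they differ.

Take a $k$-adjustment with $4k+1<q$ and suppose that some matching is unblocked. Everybody is employed, and by counting, $z$ has an untouched single and both members of an untouched couple. Because of that single, $h$ has no untouched $m$. Because of that couple, $h$ has at most one untouched single. At most $4k$ doctors are not untouched, so some untouched couple is at $(h,z)$. It blocks with $(z,z)$, where its $f$ replaces the untouched single. Under this notion of blocking, linearly many moves are therefore needed with only two hospitals.
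\end{example}

\section{Conclusion}

When lists are complete, households put employment first and seats do not outnumber doctors, every market with couples is close to one with the same capacities and an exactly stable matching. The number of doctors that a hospital must move in the worst case lies between $\Omega(\log n)$ and $O(\log^2n)$. It is bounded when couples are regional and regions have bounded size.

We have not closed the gap between the two bounds. The constant in Theorem~\ref{th:main} is large, and we have made no attempt to reduce it. The proof uses Brouwer's theorem and does not give a polynomial-time algorithm.

\section{Appendix: Proofs of the theorems}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

Put $L=\log_2n$ and $\Gamma=416L$. We first prove three lemmas about a set $G$ of $g$ hospitals, where $2\le g\le n$. A \emph{spanning path} is a Hamiltonian path of the complete graph on $G$. An edge \emph{crosses} $S\subseteq G$ if it has exactly one end in $S$. We write $\one_h$ for the unit vector of $h$.

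In the first lemma, $\succ_h$ will be a couple's order over one partner's hospitals when the other partner works at $h$. The reweighting argument is the one that Chazelle and Welzl~\cite{cw} used for paths of low crossing number.

\begin{lemma}\label{lem:path}
Let $A\subseteq G$ be nonempty, and let $\succ_h$ be a strict order on $A$ for each $h\in G$. There is a spanning path with an \emph{anchor} $a_e\in A$ and a set $Z_e\subseteq A\setminus\{a_e\}$ for each edge $e$ such that
\begin{enumerate}
\item[(a)] if $e=\{h,h'\}$, then $a_e$ is the best element of $A\setminus Z_e$ for both $\succ_h$ and $\succ_{h'}$, and
\item[(b)] each hospital lies in $Z_e$ for at most $3L$ edges $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $g$ one-vertex paths and join them one edge at a time. Give $z\in A$ the weight $2^i$, where $i$ is the number of sets $Z_e$ chosen so far that contain $z$. Let $W$ be the total weight.

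Suppose that $t\ge2$ paths remain, and pick one end of each. For each picked end $h$, take the shortest initial segment of $\succ_h$ of weight greater than $W/t$. These $t$ segments cannot be pairwise disjoint. Say that those of $h$ and $h'$ both contain $a$. Add the edge $e=\{h,h'\}$, put $a_e=a$, and let $Z_e$ consist of the elements that precede $a$ in at least one of the two orders. Then (a) holds. By the minimality of the segments, $Z_e$ has weight at most $2W/t$.

The final total weight is therefore at most
\[
g\prod_{t=2}^g\Big(1+\frac2t\Big)=\frac{g(g+1)(g+2)}6\le g^3 ,
\]
which gives (b).
\end{proof}

Now fix a probability distribution over spanning paths. For a nonempty proper subset $S$ of $G$, let $c(S)$ be the expected number of edges that cross $S$. Put $c(G)=1$. Define a norm on $\mathbb R^G$ by
\begin{equation}\label{eq:norm}
\|v\|=\max_{S\subseteq G,\ S\text{ nonempty}}\frac{|v(S)|}{c(S)} .
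\end{equation}
Since $c(S)\ge1$, we have $\|v\|\le\|v\|_1$.

The second lemma rounds in this norm. It uses iterated rounding~\cite{bf} with a geometrically shrinking set of constraints, as in~\cite{kk82}. That slack in iterated rounding can be used to obtain concentration is due to Bansal~\cite{bansal}. We give a direct proof with an exponential potential, in the spirit of~\cite{lrr}.

\begin{lemma}\label{lem:round}
Let a finite set $J$ be partitioned into \emph{groups}, and let $x\in[0,1]^J$ have sum $1$ on each group. Let $v_j\in\mathbb R^G$ satisfy $\|v_j\|_1\le4$ for $j\in J$. Let $\mathcal T$ be a family of pairwise disjoint subsets of $J$. Let $(a_r,\lambda_r)$ be finitely many \emph{tests}, where
\[
a_r\in[0,2]^J,\qquad \lambda_r\ge a_r\cdot x,\qquad \sum_r\exp(-\lambda_r/512)<\tfrac12 .
\]
Then there is $X\in\{0,1\}^J$ with sum $1$ on each group, and with $X_j=0$ whenever $x_j=0$, such that
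\begin{enumerate}
\item[(a)] $\big\|\sum_j(X_j-x_j)v_j\big\|\le\Gamma$,
\item[(b)] $\big|\sum_{j\in T}(X_j-x_j)\big|\le8$ for every $T\in\mathcal T$, and
\item[(c)] $|a_r\cdot(X-x)|\le\lambda_r/2$ for every $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\alpha=1/128$. For $y\in[0,1]^J$ and $\sigma=\pm1$, define
\begin{align*}
\phi_{r\sigma}(y)&=\exp\Big(\sigma\alpha\,a_r\cdot(y-x)+16\alpha^2\sum_ja_{rj}^2y_j(1-y_j)-\frac{\alpha\lambda_r}2\Big),\\
\Phi(y)&=\eta\sum_jy_j(1-y_j)+\sum_{r,\sigma}\phi_{r\sigma}(y).
\end{align*}
Since $\sum_ja_{rj}^2x_j\le2\lambda_r$, we have $\phi_{r\sigma}(x)\le\exp(-\lambda_r/512)$. Choose $\eta>0$ so small that $\Phi(x)<1$.

We maintain a point $y$, a set $U\subseteq G$, and vectors $w_j$ supported on $U$ with $\|w_j\|_1\le4$. Initially $y=x$, $U=G$ and $w_j=v_j$. We alternate between two operations.

\step{Descent.} Consider the polytope of points of $[0,1]^J$ that agree with $y$ in its integral coordinates, in the sum on each group, in the sum on each $T\in\mathcal T$ that has more than $8$ fractional coordinates, and in the vector $\sum_jy_jw_j$. Replace $y$ by a minimizer of $\Phi$ on this polytope. Repeat until the set of fractional coordinates stops changing. Then $y$ minimizes $\Phi$ on its own polytope. We claim that the number $N$ of fractional coordinates now satisfies
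\begin{equation}\label{eq:N}
N\le8|U|.
\end{equation}

Suppose not. A group with a fractional coordinate has at least two. The fractional coordinates are thus subject to at most $N/2+N/8+|U|\le3N/4$ equations, so the feasible directions at $y$ form a space $V$ of dimension at least $N/4$.

On these coordinates the Hessian of $\Phi$ is $Q-2\Delta$. Here $Q=\sum_{r,\sigma}\phi_{r\sigma}\gamma_{r\sigma}\gamma_{r\sigma}^{\top}$, where $\gamma_{r\sigma}$ is the gradient of $\log\phi_{r\sigma}$, and $\Delta$ is diagonal with
\[
\Delta_{jj}=\eta+16\alpha^2\sum_{r,\sigma}\phi_{r\sigma}a_{rj}^2>0 .
\]
The $j$th entry of $\gamma_{r\sigma}$ has absolute value at most $2\alpha a_{rj}$, so $Q_{jj}\le\Delta_{jj}/4$. Hence the positive semidefinite matrix $\Delta^{-1/2}Q\Delta^{-1/2}$ has trace at most $N/4$. Its quadratic form is therefore at most $1$ on some member of an orthonormal basis of $\Delta^{1/2}V$. This gives a nonzero $u\in V$ with $u^\top Qu\le u^\top\Delta u$. The second derivative of $\Phi$ along $u$ is negative, contradicting minimality. This proves \eqref{eq:N}.

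\step{Elimination.} Suppose that $|U|\ge2$. For $h\in U$, let $R_h$ be the sum of $|w_j(h)|$ over the fractional coordinates $j$. By \eqref{eq:N}, $\sum_hR_h\le32|U|$. So at least half of the hospitals in $U$ have $R_h\le64$. Call them \emph{light}.

Let $\omega(h,h')$ be the probability that $h$ and $h'$ are consecutive among the members of $U$ along the random spanning path. In the graph on $U$ with edge weights $\omega$, every vertex has weighted degree at least $1$. Take a maximum cut $(U_1,U_2)$, named so that $U_1$ contains at least half of the light hospitals. Let $U_0$ be the set of light hospitals in $U_1$, so that $|U_0|\ge|U|/4$. By maximality of the cut, each $h\in U_0$ has $\omega_h:=\sum_{h'\in U_2}\omega(h,h')\ge1/2$.

In every $w_j$, and for every $h\in U_0$, replace $\one_h$ by
\[
\sum_{h'\in U_2}\frac{\omega(h,h')}{\omega_h}\,\one_{h'} ,
\]
and then delete $U_0$ from $U$. This does not increase $\|w_j\|_1$, and $U$ remains nonempty.

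\medskip
After at most $\log_{4/3}g\le3L$ eliminations, each followed by a descent, we have $|U|=1$. We then set every $w_j$ to zero, make $U$ empty, and descend once more. By \eqref{eq:N} the resulting point $X$ is integral.

The potential never increases, so $\phi_{r\sigma}(X)<1$ for all $r$ and $\sigma$. This gives (c). The sum on $T\in\mathcal T$ is preserved until $T$ has at most $8$ fractional coordinates. This gives (b).

For (a), follow the vector $\xi=\sum_j(X_j-y_j)w_j$ through the process. It starts as the vector in (a), ends at zero, and is unchanged by descents. An elimination subtracts from it
\[
\sum_{h\in U_0}\sum_{h'\in U_2}\xi(h)\frac{\omega(h,h')}{\omega_h}(\one_h-\one_{h'}),
\qquad\text{where }|\xi(h)|\le R_h\le64 .
\]
This vector has sum zero on $G$. On a proper subset $S$, the absolute value of its sum is at most $128$ times the $\omega$-weight of the pairs crossing $S$. That weight is at most $c(S)$, because skipping the vertices outside $U$ cannot increase the number of times a path crosses $S$. So an elimination changes $\xi$ by at most $128$ in norm. By \eqref{eq:N}, setting the $w_j$ to zero changes $\xi$ by at most $32$. The total is at most $384L+32\le\Gamma$.
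\end{proof}

The third lemma is needed for hospitals with few seats and for unemployment. Averaging over swaps in an extremal matching is an idea from work on colour-balanced matchings; see~\cite{hollom}, and~\cite{hst} for later results on that problem.

\begin{lemma}\label{lem:perm}
Let $v_{ij}\in\mathbb R^G$ satisfy $\|v_{ij}\|_1\le1$ for $1\le i,j\le s$. Then some permutation $\pi$ satisfies
\[
\Big\|\sum_iv_{i\pi(i)}-\frac1s\sum_{i,j}v_{ij}\Big\|\le1000\,\Gamma .
\]
\end{lemma}

\begin{proof}
Choose $\pi$ to minimize the left side, and relabel so that it is the identity. Let $\varepsilon$ be the vector inside the norm. Swapping $i$ and $j$ adds $w_{ij}=v_{ij}+v_{ji}-v_{ii}-v_{jj}$ to $\varepsilon$. We have $\|w_{ij}\|_1\le4$ and $\frac1s\sum_{i,j}w_{ij}=-2\varepsilon$. For a set $F$ of ordered pairs, write $w_F=\sum_{(i,j)\in F}w_{ij}$.

Apply Lemma~\ref{lem:round} to $x_{ij}=1/s$, with the rows as groups, the columns as $\mathcal T$, and no tests. Discard the chosen pairs $(i,i)$, whose vectors are zero. We obtain a set $F_0$ of arcs with $\|w_{F_0}+2\varepsilon\|\le\Gamma$, with out-degrees at most $1$ and in-degrees at most $9$. The underlying multigraph has degrees at most $10$. Each of its components has at most one cycle, so it has a proper vertex colouring with colours $1,2,3$.

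For $r=1,2,3$ we choose $F_r\subseteq F_{r-1}$ as follows. The arcs at each vertex of colour $r$ form a group, and every other arc forms a group by itself. Give each arc the value $1/10$, and complete each group by a dummy element with the remaining value and the zero vector. Lemma~\ref{lem:round} gives $F_r$ with $\|w_{F_r}-\frac1{10}w_{F_{r-1}}\|\le\Gamma$ and with at most one arc at each vertex of colour $r$.

The arcs of $F_3$ are disjoint, and $\|w_{F_3}+\varepsilon/500\|\le2\Gamma$. Performing these swaps gives a permutation with error $\varepsilon+w_{F_3}$. By minimality, $\|\varepsilon\|\le(1-\frac1{500})\|\varepsilon\|+2\Gamma$, as required.
\end{proof}

We also use the cut-counting theorem of Karger and Stein~\cite{ks}, in the following form. \emph{If every cut of a graph on $g$ vertices with nonnegative edge weights has weight at least $1$, then for each integer $i\ge1$ at most $g^{2i}$ cuts have weight at most $i$.}

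\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $K=\lceil5000\,\Gamma\rceil$. Call $h$ \emph{large} if $\kappa_h>K$ and \emph{small} otherwise. Let $G$ be the set of large hospitals and $g=|G|$. We show that $4K$ promotions and $5KL$ demotions per hospital suffice.

Suppose first that $g\le1$. Give the large hospital, if there is one, its best doctors, and fill the other seats arbitrarily. Apply Lemma~\ref{lem:cert} with $B_h=\mu(h)$, taking $I_h=\mu(h)$ for the large hospital and $I_h$ empty for the others. From now on, assume $g\ge2$.

The \emph{slots} are the seats of the small hospitals together with $|D|-\kappa(H)$ copies of $\emptyset$. There are $s=|D|-\kappa(G)$ slots. Put $M=s+K(g-1)$.

\step{Step 1: Plans.} A \emph{state} of a household specifies a set $A_d\subseteq G$ for each member $d$. In a given state, $d$ is \emph{stranded} if $A_d$ is empty. A stranded doctor is \emph{attached} if she has a partner who is not stranded.

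Suppose that $d$ is attached, with partner $d'$. For each place of $d$, the couple's preference induces an order on $A_{d'}$. Apply Lemma~\ref{lem:path} to $A=A_{d'}$ and the orders induced by the places $h\in G$. This gives $d$ a spanning path with anchors $a_e$ and sets $Z_e$. A stranded doctor who is not attached is given an arbitrary spanning path, with all $Z_e$ empty. These choices are fixed once for each state.

A \emph{plan} for a household consists of a state and a \emph{role} for each stranded member. The role is either an edge of her path, called her \emph{link}, or, if $s>0$, the \emph{slot role}. A plan is read as follows.
\begin{itemize}
\item If no member is stranded, the household takes its best allocation with each member $d$ in $A_d$.
\item A doctor with link $e$ will go to one end of $e$. If she is attached, her partner goes to $a_e$.
\item A doctor $d$ with the slot role will receive a slot $j$. If she is attached, her partner $d'$ goes to the best hospital $b_d(j)$ of $A_{d'}$, given that $d$ is at $j$.
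\end{itemize}
The \emph{load} of a plan is the vector in $\mathbb R^G$ of the expected numbers of members at the large hospitals, when ends and slots are drawn uniformly. It is nonnegative, and its sum is the number of members without the slot role.

\step{Step 2: A fractional solution.} Let $\tau\in[0,|D|]^G$. Round each $\tau_h$ independently to $\lfloor\tau_h\rfloor$ or $\lceil\tau_h\rceil$, with mean $\tau_h$. Let $A_d$ be the set of $h\in G$ at which the rank of $d$ is at most the rounded value. Each stranded doctor then independently takes the slot role with probability $s/M$, and each of the $g-1$ edges of her path with probability $K/M$.

Let $\ell(\tau)$ be the expected total load and $Y(\tau)$ the expected number of stranded doctors. Both are continuous in $\tau$, and $\ell(G)=|D|-sY/M$. Define
\[
z_h=\ell_h-\kappa_h+1-\frac YM,\qquad\text{so that}\qquad z(G)=(s+g)\Big(1-\frac YM\Big).
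\]
By Brouwer's theorem, some $\tau$ equals the projection of $\tau-z(\tau)$ onto $[0,|D|]^G$. At this point, $z_h>0$ implies $\tau_h=0$, and $z_h<0$ implies $\tau_h=|D|$.

If $Y>M$, then some $z_h$ is negative. Then $\tau_h=|D|$ and nobody is stranded, a contradiction. So $Y\le M$ and $z(G)\ge0$. If some $z_h$ is positive, then $h$ lies in no $A_d$, so its load comes only from ends of links. A path has at most two edges at $h$, and each contributes $1/2$ when chosen. Hence $\ell_h\le KY/M\le K\le\kappa_h-1$, which contradicts $z_h>0$. It follows that $z=0$, and therefore
\[
Y=M\qquad\text{and}\qquad\ell_h=\kappa_h\quad\text{for all }h\in G .
\]
Fix this $\tau$. From now on $\kappa$ denotes the capacity vector restricted to $G$.

\step{Step 3: Choosing one plan per household.} For each doctor and each state of her household in which she is stranded, give her path the weight $\Pr(\text{state})/M$. Since $Y=M$, this is a probability distribution over spanning paths. Use it to define $c$ and the norm \eqref{eq:norm}.

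Apply Lemma~\ref{lem:round} with the plans of each household as a group, their probabilities as $x$, their loads as the $v_j$, and $\mathcal T$ empty. Use the following tests, each of which counts certain links of a plan.
\begin{itemize}
\item For each cut $\{S,G\setminus S\}$, count the links crossing $S$. The mean is exactly $Kc(S)$. Take $\lambda=Kc(S)$.
\item For each $h\in G$, count the links with an end at $h$. The mean is at most $\lambda=2K$.
\item For each $h\in G$, count the links $e$ with $h\in Z_e$. By Lemma~\ref{lem:path}(b), the mean is at most $\lambda=3KL$.
\end{itemize}
On proper subsets, $c$ is the cut function of a weighted graph whose cuts have weight at least $1$. Also $\exp(-K/512)\le n^{-10}$. Grouping the cuts by the integer part $i$ of their weight, the cut-counting theorem gives
\[
\sum_r\exp(-\lambda_r/512)\le\sum_{i\ge1}n^{2i+2}n^{-10i}+2n\cdot n^{-10}<\tfrac12 .
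\]
So the lemma selects for each household a plan of positive probability.

The total load is within $\Gamma$ of $\kappa$ in norm. Taking $S=G$ shows that the number of slot roles is within $\Gamma$ of $s$. There are at least $K/2>\Gamma$ links. We may therefore change the roles of at most $\Gamma$ stranded doctors, keeping the states, so that exactly $s$ doctors have the slot role. Each change alters the load by at most $4$ in norm and each test by at most $1$. Afterwards:
\begin{enumerate}
\item[(P1)] the total load has sum $\kappa(G)$ and is within $5\Gamma$ of $\kappa$ in norm;
\item[(P2)] each nonempty proper $S\subset G$ is crossed by at least $Kc(S)/2-\Gamma\ge2400\,\Gamma c(S)$ links;
\item[(P3)] each $h\in G$ is an end of at most $4K$ links, and lies in $Z_e$ for at most $5KL$ links.
\end{enumerate}

\step{Step 4: Filling the slots.} For a doctor $d$ with the slot role and a slot $j$, put $v_{dj}=\one_{b_d(j)}$ if $d$ is attached, and $v_{dj}=0$ otherwise. Assign these $s$ doctors to the $s$ slots by Lemma~\ref{lem:perm}. The plans now determine the place of every doctor who does not hold a link.

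Let $\nu_h$ be $\kappa_h$ minus the number of doctors placed so far at $h\in G$. Let $\deg(h)$ be the number of links with an end at $h$, and put $\varepsilon_h=\deg(h)/2-\nu_h$. Then $\varepsilon$ is the total load minus $\kappa$, with the average over slots replaced by the actual assignment. By (P1) and Lemma~\ref{lem:perm},
\[
\varepsilon(G)=0\qquad\text{and}\qquad\|\varepsilon\|\le1005\,\Gamma .
\]

\step{Step 5: Placing the holders of links.} This is the orientation argument of Hakimi~\cite{hakimi}. Let $\iota(S)$ be the number of links with both ends in $S$, and $\delta(S)$ the number crossing $S$. For nonempty proper $S$, (P2) gives
\[
\nu(S)=\iota(S)+\frac{\delta(S)}2-\varepsilon(S)\ge\iota(S)+(1200-1005)\,\Gamma c(S)\ge\iota(S).
\]
In particular, each $\nu_h$ is a nonnegative integer. Moreover $\nu(G)=\iota(G)$, the total number of links. A family of links whose ends form the set $S$ has at most $\iota(S)\le\nu(S)$ members. By Hall's theorem, each link can be given its own remaining seat at one of its ends. This defines a matching $\mu$ that fills every seat.

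\step{Step 6: Stability.} For small $h$, let $I_h$ be empty and $B_h=\mu(h)$. For large $h$, let $I_h=\{d:h\in A_d\}$, using the selected states. These states have positive probability. Hence $I_h$ contains every doctor of rank at most $\lfloor\tau_h\rfloor$ and none of rank greater than $\lceil\tau_h\rceil$, so it is an initial segment of $P_h$. Obtain $B_h$ from $I_h$ by adding the holders of links who are placed at $h$, and removing the partner of each doctor whose link $e$ has $h\in Z_e$. Then $\mu(h)\subseteq B_h$ for all $h$.

Say that $h$ is \emph{available} to $d$ if $d\in B_h$. A stranded doctor has no available hospital other than the one where she works. A household with no stranded member, or with only stranded members, therefore receives its best available allocation.

Now consider an attached doctor $d$ with partner $d'$. Giving up a job is never an improvement, so we need only consider moves of $d'$ with $d$ fixed. If $d$ has the slot role, the hospitals available to $d'$ are those in $A_{d'}$, and $d'$ is at the best of them. If $d$ has link $e$, they are those in $A_{d'}\setminus Z_e$. By Lemma~\ref{lem:path}(a), the best of them is $a_e$, whichever end $d$ received.

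Lemma~\ref{lem:cert} now applies. A small hospital promotes at most $K$ doctors and demotes none. By (P3), a large hospital promotes at most $4K$ and demotes at most $5KL$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Let $H=\{0,1,2\}^t$. The \emph{distance} between two hospitals is $t$ minus the length of their longest common prefix. Every hospital has $q$ seats, where $q$ is odd and $q>(n+2)(t+1)$. There are $(nq-1)/2$ couples and one single. The common ranking puts every $f$ above every $m$. Among allocations employing both members, each couple prefers a smaller distance. All remaining comparisons are arbitrary.

Suppose that a $k$-adjustment with $k\le t$ has a stable matching $\mu$. We show that $k\ge\frac29(t-1)$. Everybody is employed and every hospital is full. Call a couple \emph{separated} if its members work at different hospitals.

\step{Step 1: Each hospital $h$ employs some $m\notin E_h$.} Suppose that two separated couples have their $m$ at $h$ and have no member in $E_h$. The one with the better $m$ blocks with $(h,h)$, since both of its members outrank the other $m$. So at most $k+1$ separated couples have their $m$ at $h$, and at most $n(k+1)$ couples are separated in all. Each hospital thus employs both members of at least $(q-1-n(k+1))/2\ge k+1$ couples. One of these has $m\notin E_h$.

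\step{Step 2: Counting moves.} Let $\{f,m\}$ be separated by distance $j\ge1$. There are $3^{j-1}-1$ hospitals $h\ne\mu(m)$ at distance less than $j$ from $\mu(m)$. For each of them we have $f\in E_h$, since otherwise $(h,\mu(m))$ blocks by Step~1. Let $N_i$ be the number of couples separated by a distance greater than $i$. Since $3^{j-1}-1=\sum_{i=1}^{j-1}2\cdot3^{i-1}$, we get
\[
nk\ge\sum_h|E_h|\ge\sum_{i=1}^{t-1}2\cdot3^{i-1}N_i .
\]
The prefixes of length $t-i$ divide $H$ into $3^{t-i}$ regions, each with an odd number of seats. Every such region, except possibly the one containing the single, contains exactly one member of some couple. Hence $N_i\ge(3^{t-i}-1)/2\ge3^{t-i-1}$. It follows that $nk\ge2(t-1)3^{t-2}$, that is, $k\ge\frac29(t-1)$. \qed

\subsection{Proof of Theorem~\ref{th:regional}}\label{app:regional}

We use the following part of Theorem~4.2 of Wu, Xu and Bir\'o~\cite{wxb}. \emph{For any market with couples and nonnegative integer capacities $q_h$, there are nonnegative integer capacities $q'_h$ with $|q'_h-q_h|\le1$ and initial segments $I_h$ of the rankings with the following property. If each household takes its best allocation in which a member may work at $h$ only if she lies in $I_h$, the result is a stable matching for the capacities $q'$.}

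Apply this with $q_h=\kappa_h-1$. The matching obtained respects the capacities $\kappa$. If nobody is unemployed, it fills all $\kappa(H)\le|D|$ seats, and Lemma~\ref{lem:cert} applies with $B_h=I_h$. Otherwise it has no vacancy under $q'$, so each hospital has at most two vacancies under $\kappa$. An unemployed doctor lies in no $I_h$, since households prefer more members employed. There are at least as many unemployed doctors as vacancies. Fill the vacancies with them arbitrarily.

Start with $B_h=I_h$. Whenever a doctor $d$ is newly placed at $h$, add $d$ to $B_h$. If $d$ has a partner $d'$ who was already employed, say at $a$, also remove $d'$ from $B_{h'}$ for every $h'\ne a$ in the region of $h$. Each $B_h$ gains at most $2$ doctors and loses at most $2\rho$.

Consider such a couple. Allocations in which $d$ is unemployed are not local, so they are ordered responsively. Thus $a$ is the favourite hospital of $d'$ among those $h'$ with $d'\in I_{h'}$. Any other hospital still available to $d'$ lies outside the region of $h$. Moving there gives an allocation that is not local and is worse in the responsive order, so the couple finds it worse.

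Every other household either has the same options and allocation as before, or consists of doctors with no available hospital other than their own. Lemma~\ref{lem:cert} completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:limits}}\label{app:limits}

Hospitals $h_1,h_2,h_3$ have $q$ seats each. Hospital $h_0$ has $21q+1$ seats in part~(i) and $21q$ seats in part~(ii). There are $4q$ couples of each of the types $1,2,3$, whose first choices are $(h_1,h_2)$, $(h_2,h_3)$ and $(h_3,h_1)$, respectively. Every couple ranks $(h_0,h_0)$ second, then the three pairs $(h_0,h_i)$ with $i\ne0$, and then the other allocations. The common ranking puts every $f$ above every $m$.

Suppose that an adjustment and a matching $\mu$ contradict the theorem. Everybody is employed. At most $4k$ couples are not untouched, and at most $3q$ couples have a member outside $h_0$. So each type has an untouched couple at $(h_0,h_0)$.

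\step{Step 1: One of $h_1,h_2,h_3$ would accept any doctor from $h_0$.} If these three hospitals are full, then, as $3q$ is odd, some couple has exactly one member at $h_0$. This couple prefers $(h_0,h_0)$. In part~(i) it would block by using the vacancy at $h_0$, so one of the three hospitals has a vacancy. In part~(ii) all hospitals are full, and the member outside $h_0$ has no claim at $h_0$. In the common adjusted ranking, this member is then below every doctor at $h_0$, so any of them can replace her. By symmetry, assume in both parts that the hospital in question is $h_3$.

\step{Step 2: With at most one exception, an untouched couple whose $f$ is outside $h_0$ has its first choice.} Otherwise it prefers $(h_0,\mu(m))$, and its $f$ outranks an untouched $m$ at $h_0$. This is a block unless the couple's own $m$ is the lowest-ranked doctor at $h_0$. That is the possible exception.

\step{Step 3: Counting seats.} An untouched type-$2$ couple at $(h_0,h_0)$ does not block with $(h_2,h_3)$. By Step~1, $h_2$ is full and employs no untouched $m$. So it employs at least $q-8k$ untouched $f$'s. By Step~2, at least $q-8k-1$ of their partners work at $h_3$. Hence $h_3$ employs at most $8k+1$ of the $f$'s.

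An untouched type-$3$ couple $\{f^*,m^*\}$ at $(h_0,h_0)$ does not block with $(h_3,h_1)$. So $h_1$ is full, and it ranks all its doctors above $m^*$. We count these doctors.
\begin{itemize}
\item At most $8k$ are not untouched.
\item At most one is an untouched $f$. This follows from Step~2, because $h_2$ employs no untouched $m$.
\item At most $8k+1$ are untouched $m$'s. Indeed, such an $m$ and his partner both outrank $m^*$ at $h_0$. If the partner were at $h_0$, the couple would block with $(h_0,h_0)$. So by Step~2 she works at $h_3$.
\end{itemize}
Thus $q\le16k+2$, contrary to $k<(q-2)/16$. \qed

\end{document}
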